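# Determinantal Point Process Approximation via a Monotone Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anzai and Hino showed that approximating a strictly positive distribution $p^*$ by determinantal point processes (DPPs) in Kullback–Leibler divergence reduces to choosing the diversity matrix of the kernel. The substance of their theorem is that every diversity matrix admits a quality matrix reproducing the first-order marginals of $p^*$. They deduce this from the general theory of exponential families. We obtain the quality matrix directly, as the limit of a bounded increasing sequence. The whole reduction then needs no inequalities beyond those of Cauchy–Schwarz and Gibbs, and it uses no differentiation or convex analysis. The same elementary facts show that the independent approximation is optimal for attractively dependent targets.

## 1 Introduction

Determinantal point processes (DPPs) describe random subsets whose elements repel one another [1, 2]. The kernel of a strictly positive DPP splits into a diagonal quality matrix $Q$, which weights the items, and a diversity matrix $D$, which carries their interactions. For a strictly positive target $p^*$, Anzai and Hino [3] examined the error

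$$
\mathrm{KL}(p^*\|\mathrm{DPP}) := \inf_{p \text{ a DPP}} \mathrm{KL}(p^*\|p).
$$

Their main theorem removes $Q$ from this problem. For each $D$, exactly one $Q$ reproduces the first-order marginals of $p^*$, and that choice is optimal.

The only real difficulty is the existence of this $Q$. The proof in [3] works in Amari's mixed coordinates [4]. It twice invokes the theorem that the gradient of the log-partition function of a regular minimal exponential family is a bijection onto the interior of the mean-parameter space [5, Proposition 3.2 and Theorem 3.3]. For log-linear models, results of this kind go back to Birch [6], Haberman [7] and Csiszár [8]. The usual direct argument is variational: one introduces a likelihood or an entropy, shows that its optimum cannot escape to infinity or to the boundary, and differentiates.

For DPPs in particular, Brunel et al. [9, Proposition 13 and Section 4] derive marginal matching at critical points of the likelihood. Grigorescu et al. [10, Section 4] extend this to a maximum likelihood kernel for arbitrary data. These results concern optimization over the whole kernel and do not supply a $Q$ for each fixed $D$. The fixed-point algorithm of Mariet and Sra [11] also updates the whole kernel.

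Our proof, given in Section 3, replaces the exponential-family theory by one observation. The odds that item $i$ is selected equal $q_i/s_i(q)$, where $q$ is the diagonal of $Q$ and $s_i$ is a *bounded increasing* function. To obtain prescribed odds $\gamma_i$, it is therefore enough to iterate $q_i \leftarrow \gamma_i s_i(q)$ from zero.

This kind of iteration is borrowed from power control in wireless networks. Yates [12] developed the monotone framework. Ulukus and Yates [13] applied it to minima of quadratic forms like our $s_i$, with a signal-to-interference ratio in the place of our odds. Our contribution is to recognize marginal matching for DPPs as an instance of that scheme, and one that is always feasible. No result from these papers is assumed. The final step of the proof is the usual Pythagorean identity [4, 8], as in [3], and we verify it in one line.

Section 4 applies the same tools to the global optimality results of [3] for attractive targets.

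## 2 Preliminaries

### 2.1 Determinantal point processes

Write $[N]=\{1,\dots,N\}$, and let $\mathcal P$ be the set of strictly positive distributions on $2^{[N]}$. For a matrix $M$, let $M_A$ be its principal submatrix on $A$, with $\det M_\emptyset=1$. All kernels are real and symmetric.

A DPP with marginal kernel $O\preceq K\preceq I$ is the law of a random set $Y$ such that $\Pr(A\subset Y)=\det K_A$ for every $A$. The DPPs in $\mathcal P$ are exactly the $L$-ensembles

$$
p_L(A)=\frac{\det L_A}{\det(I+L)},\quad L\succ O,
\qquad\text{with marginal kernel}\quad K=(I+L^{-1})^{-1}. \tag{1}
$$

Appendix A.1 recalls the proof of this standard correspondence. Every other DPP has infinite divergence from a target $p^*\in\mathcal P$, so only $L$-ensembles matter.

A *quality matrix* is a matrix $Q=\operatorname{Diag}(q)$ with all $q_i>0$. A *diversity matrix* is a matrix $D\succ O$ with unit diagonal. Every $L\succ O$ factors as $L=\sqrt Q D\sqrt Q$ with $q_i=L_{ii}$, and every pair $(Q,D)$ arises in this way. We then write $p_{Q,D}$ for $p_L$, so that

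$$
p_{Q,D}(A)\ \propto\ \det D_A\prod_{i\in A}q_i. \tag{2}
$$

### 2.2 Mixed coordinates

We recall the notation in which the theorem of [3] is stated. For $p\in\mathcal P$, let $\eta_{(1)}(p)$ be the vector of marginals $\Pr_p(i\in Y)$. Define the numbers $\theta^J(p)$, by recursion on $|J|$, through

$$
\log p(A)=\log p(\emptyset)+\sum_{\emptyset\ne J\subset A}\theta^J(p)\qquad(A\subset[N]).
$$

Put $\theta_{(2+)}(p)=(\theta^J(p))_{|J|\ge2}$. The $1$-cut mixed coordinate of $p$ is $\omega_1(p)=(\eta_{(1)}(p);\theta_{(2+)}(p))$. We assume nothing about the injectivity or the range of $\omega_1$.

Call a set function *modular* if it has the form $A\mapsto c+\sum_{i\in A}t_i$. The expectation of such a function depends only on the marginals. Directly from the definition of $\theta^J$,

$$
\theta_{(2+)}(p)=\theta_{(2+)}(r)\iff \log(p/r)\text{ is modular}. \tag{3}
$$

By (2) and (3), $\theta_{(2+)}(p_{Q,D})$ does not depend on $Q$, as observed by Hino and Yano [14]. It is denoted by $\theta_{(2+)}(D)$.

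### 2.3 Two elementary inequalities

Gibbs' inequality states that $\mathrm{KL}(p\|r)=\mathbb E_p[\log(p/r)]\ge0$, with equality only for $p=r$.

For $M\succ O$, apply the Cauchy–Schwarz inequality to $M^{1/2}x$ and $M^{-1/2}e_i$. This gives $x_i^2\le(x^\top Mx)(M^{-1})_{ii}$, with equality when $x$ is a multiple of $M^{-1}e_i$. Hence

$$
\frac1{(M^{-1})_{ii}}=\min_{x:\,x_i=1}x^\top Mx. \tag{4}
$$

## 3 Reduction to the Diversity Component by Monotone Iteration

The following statement contains [3, Theorem 1], together with the existence and uniqueness assertions on which it relies.

**Theorem 1.** *Let $p^*\in\mathcal P$ have marginals $\eta^*_{(1)}=(\eta_1^*,\dots,\eta_N^*)$. For every diversity matrix $D$, exactly one $\nu_D\in\mathcal P$ satisfies*

$$
\omega_1(\nu_D)=(\eta^*_{(1)};\theta_{(2+)}(D)). \tag{5}
$$

*Moreover, $\nu_D=p_{Q,D}$ for exactly one quality matrix $Q$, and*

$$
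\mathrm{KL}(p^*\|\mathrm{DPP})=\inf_{D\succ O;\ \operatorname{diag}D=\mathbf 1_N}\mathrm{KL}(p^*\|\nu_D).
$$

*Proof.* **Existence.** Fix $D$, and let $\gamma_i=\eta_i^*/(1-\eta_i^*)\in(0,\infty)$ be the target odds. For $q\in[0,\infty)^N$ and $Q=\operatorname{Diag}(q)$, formula (4) gives

$$
s_i(q):=\frac1{[(D^{-1}+Q)^{-1}]_{ii}}-q_i
=\min_{x:\,x_i=1}\Big\{x^\top D^{-1}x+\sum_{j\ne i}q_jx_j^2\Big\}. \tag{6}
$$

The first expression is continuous in $q$. The second is positive and nondecreasing in every $q_j$, and the choice $x=e_i$ bounds it by $(D^{-1})_{ii}$. Consequently the sequence

$$
q^{(0)}=0,\qquad q_i^{(n+1)}=\gamma_i\,s_i(q^{(n)})\quad(i\in[N]) \tag{7}
$$

is bounded and, by induction, nondecreasing in every coordinate. Its limit $q$ satisfies $q_i=\gamma_is_i(q)>0$. By (1), the marginal kernel of $p_{Q,D}$ is $K=\sqrt Q\,(D^{-1}+Q)^{-1}\sqrt Q$, so

$$
K_{ii}=\frac{q_i}{q_i+s_i(q)}=\frac{\gamma_i}{\gamma_i+1}=\eta_i^*.
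$$

Thus $p_{Q,D}$ satisfies (5).

**Optimality and uniqueness.** Let $\nu\in\mathcal P$ be any solution of (5), and let $r\in\mathcal P$ satisfy $\theta_{(2+)}(r)=\theta_{(2+)}(D)$. By (3), $\log(\nu/r)$ is modular, so it has the same mean under $p^*$ and $\nu$. Therefore

$$
\mathrm{KL}(p^*\|r)-\mathrm{KL}(p^*\|\nu)
=\mathbb E_{p^*}\Big[\log\frac\nu r\Big]
=\mathbb E_{\nu}\Big[\log\frac\nu r\Big]
=\mathrm{KL}(\nu\|r).
$$

By Gibbs' inequality, $\nu$ is the only minimizer of $\mathrm{KL}(p^*\|r)$ among such $r$. Hence (5) has just one solution $\nu_D$, namely the DPP constructed above, and

$$
\min_Q\mathrm{KL}(p^*\|p_{Q,D})=\mathrm{KL}(p^*\|\nu_D).
$$

Its quality matrix is unique, because (2) forces $q_i=\nu_D(\{i\})/\nu_D(\emptyset)$. Taking the infimum over $D$ finishes the proof. $\square$

**Remark 1.** The proof also locates and computes the optimal qualities. Since $s_i(0)=1$, the limit $q$ satisfies

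$$
\gamma_i\le q_i\le(D^{-1})_{ii}\,\gamma_i. \tag{8}
$$

Each step of (7) inverts one $N\times N$ matrix. After $n\ge1$ steps, the relative error in every coordinate is at most $(1-1/\kappa)^n$, where $\kappa=\max_i(D^{-1})_{ii}$. This rate does not depend on the target; see Appendix A.2.

## 4 Attractive Dependence: Optimality of Independence without the Reduction

For $D=I$, the distribution $\nu_I$ is the product of the one-dimensional marginals of $p^*$. Its kernels are $K=\operatorname{Diag}(\eta_1^*,\dots,\eta_N^*)$ and $L=\operatorname{Diag}(\gamma_1,\dots,\gamma_N)$.

A set function $h$ is *increasing* if $h(S)\le h(T)$ whenever $S\subset T$. It is *supermodular* if $h(S\cup T)+h(S\cap T)\ge h(S)+h(T)$ for all $S,T$. The two parts of the next statement are Theorem 2 and Corollary 1 of [3]. There they are derived from Theorem 1, Koteljanskii's inequality, and a comparison theorem of Christofides and Vaggelatou [15]. We derive both from Section 2.

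**Theorem 2.** *Suppose that $p^*\in\mathcal P$ satisfies one of the following conditions.*

*(a) $\mathbb E_{p^*}[h]\ge\mathbb E_{\nu_I}[h]$ for every increasing supermodular $h$.*

*(b) $p^*$ is weakly positively associated: $\operatorname{Cov}_{p^*}(f(Y\cap S),g(Y\cap T))\ge0$ whenever $S,T$ are disjoint and $f,g$ are increasing.*

*Then $\mathrm{KL}(p^*\|\mathrm{DPP})=\mathrm{KL}(p^*\|\nu_I)$, and no DPP other than $\nu_I$ attains this value.*

*Proof.* For $M\succ O$ and $i\notin A$, Cramer's rule and (4) give the classical formula

$$
\frac{\det M_{A\cup\{i\}}}{\det M_A}
=\min\big\{x^\top Mx:\ x_i=1,\ x_j=0\text{ for }j\notin A\cup\{i\}\big\}. \tag{9}
$$

This ratio is thus at most $M_{ii}$, and it does not increase when $A$ grows. Now fix a strictly positive DPP $p=p_{Q,D}$.

(a) Let $h(A)=-\log\det D_A$. By (9), the increments $h(A\cup\{i\})-h(A)$ are nonnegative and increasing in $A$. So $h$ is increasing. Adding the elements of $S\setminus T$ one at a time to both $S\cap T$ and $T$ shows that $h$ is supermodular. By (2), $\log(\nu_I/p)$ differs from $h$ by a modular function. Hence

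$$
\mathrm{KL}(p^*\|p)-\mathrm{KL}(p^*\|\nu_I)
=\mathbb E_{p^*}\Big[\log\frac{\nu_I}{p}\Big]
\ge\mathbb E_{\nu_I}\Big[\log\frac{\nu_I}{p}\Big]
=\mathrm{KL}(\nu_I\|p),
$$

which is positive unless $p=\nu_I$.

(b) For $A\subset[i-1]$, let $r_i(A)=\Pr_p(i\in Y\mid Y\cap[i-1]=A)$. Under $p$, the set $Y\cap[i]$ follows a strictly positive DPP on $[i]$ with marginal kernel $K_{[i]}$. Its law is therefore $p_M$ for some $M\succ O$. The odds $r_i(A)/(1-r_i(A))$ then equal the ratio (9), so $\log((1-r_i)/r_i)$ is increasing.

Put $X_i=1\{i\in Y\}$ and $R_i=r_i(Y\cap[i-1])$. The chain rule, condition (b), and Gibbs' inequality for Bernoulli laws give, in that order,

$$
\begin{aligned}
-\mathbb E_{p^*}[\log p]
&=\sum_i\mathbb E_{p^*}\Big[X_i\log\frac{1-R_i}{R_i}-\log(1-R_i)\Big]\\
&\ge\sum_i\mathbb E_{p^*}\big[-\eta_i^*\log R_i-(1-\eta_i^*)\log(1-R_i)\big]\\
&\ge\sum_i\big[-\eta_i^*\log\eta_i^*-(1-\eta_i^*)\log(1-\eta_i^*)\big]
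=-\mathbb E_{p^*}[\log\nu_I].
\end{aligned}
$$

This says that $\mathrm{KL}(p^*\|p)\ge\mathrm{KL}(p^*\|\nu_I)$. As $p^*$ is strictly positive, equality forces $r_i\equiv\eta_i^*$ for every $i$, that is, $p=\nu_I$. $\square$

## 5 Conclusion

The reduction of DPP approximation to the diversity component comes down to the convergence of a bounded increasing sequence. Both the bound and the monotonicity can be read off the minimum in (6). The construction also gives explicit bounds on the optimal qualities and a geometrically convergent way to compute them.

The argument is short because it uses the positive definite kernel. It does not reprove the existence of mixed coordinates for general log-linear models, which Theorem 1 does not require. The remaining optimization over $D$ for general targets is not addressed here.

## Appendix A Technical Proofs

### A.1 Strictly positive DPPs and $L$-ensembles

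Multilinearity of the determinant gives $\det(I+M)=\sum_A\det M_A$ for every square matrix $M$. For $Z=\operatorname{Diag}(z)$, consider the polynomial

$$
G(z)=\mathbb E\Big[\prod_{i\in Y}(1+z_i)\Big]=\sum_A\Pr(A\subset Y)\prod_{i\in A}z_i,
$$

which determines the law of $Y$. That law is a DPP with kernel $K$ exactly when $G(z)=\det(I+ZK)$. Under $p_L$,

$$
G(z)=\frac{\det(I+(I+Z)L)}{\det(I+L)}=\det\big(I+ZL(I+L)^{-1}\big).
$$

Thus $p_L$ is a strictly positive DPP with kernel $L(I+L)^{-1}=(I+L^{-1})^{-1}$.

Conversely, a strictly positive DPP has $\det K=\Pr(Y=[N])>0$. Setting $Z=-I$ also gives $\det(I-K)=\Pr(Y=\emptyset)>0$. Hence $O\prec K\prec I$, and the DPP equals $p_L$ for $L=K(I-K)^{-1}\succ O$. $\square$

### A.2 The rate in Remark 1

This estimate is not used in the proof of either theorem. Let $F=(\gamma_is_i)_{i\in[N]}$ be the map iterated in (7), and let $q$ be the limit. By (6), each coordinate of $F$ is a minimum of nondecreasing affine functions, so it is nondecreasing and concave. We have $F(q)=q$, and (8) gives $F(0)=\gamma\ge q/\kappa$ coordinatewise. If $q^{(n)}\ge(1-\varepsilon)q$ with $0\le\varepsilon\le1$, then

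$$
q^{(n+1)}\ge F((1-\varepsilon)q)\ge(1-\varepsilon)F(q)+\varepsilon F(0)\ge\big(1-\varepsilon(1-1/\kappa)\big)q.
$$

Starting from $\varepsilon=1$, induction yields $\big(1-(1-1/\kappa)^n\big)q\le q^{(n)}\le q$ for all $n\ge1$. $\square$
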